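# Quadratic Maximization over the Reachable Values Set of a Random Linear System: The probability of failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the maximization of a concave quadratic function over the reachable values of a random stable linear system. Adjé's algorithm for this problem first looks for a reachable value that is better than the equilibrium, and fails if none appears within $N$ steps. We determine the probability of failure on the logarithmic scale, for a Gaussian $d\times d$ matrix and an initial polytope with $v=o(d)$ Gaussian vertices. The critical number of steps is $n\approx(d/v)^{1/3}$. If $N/n\to\tau\in(0,\infty]$, the probability is $\exp(-(c(\tau)+o(1))(v^2d)^{1/3})$, where $c$ is given by a variational formula. The rate $c(\tau)$ behaves like the coin-tossing rate $\tau\ln 2$ near zero, but increases to a finite limit $\kappa$. In particular, the impulse response of a Gaussian linear system is non-negative at all times with probability $\exp(-(\kappa+o(1))d^{1/3})$.

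## 1 Introduction

### 1.1 Motivation

The worst state of a stable system is either visited during the transient or only approached at the equilibrium. The method of Adjé [1] treats the first situation. From one reachable value that beats the equilibrium, it computes a rank beyond which the search can stop. If no such value is found within a prescribed number of steps, it returns the status "failed".

In the random benchmarks of [1], this happens for about 12% of the linear concave instances and 25% of the affine convex ones. This raises a natural question: how likely is a failure in high dimension, and how much does a longer search help?

### 1.2 Context

Let $A$ be a $d\times d$ matrix, $X^{\rm in}$ a polytope, $Q$ a symmetric matrix and $q$ a vector. As in [1], we put
$$\nu_k=\max_{x\in X^{\rm in}}\ (A^kx)^\top Q\,A^kx+q^\top A^kx,\qquad k^>_\nu=\inf\{k\in\mathbb N:\nu_k>0\}.$$
For $N\in\mathbb N\cup\{\infty\}$, let
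$$\mathcal F_N=\{\nu_k\le 0\text{ for all integers }0\le k\le N\}.$$
For finite $N$, this is the failure event of Algorithm 1 of [1]. On $\mathcal F_\infty$, no choice of $N$ succeeds. We let $d\to\infty$ under the following assumptions.

**Assumption 1.** $A=rG$, where $r\in(0,1)$ is fixed and $G$ has independent $\mathcal N(0,1/d)$ entries.

**Assumption 2.** $X^{\rm in}$ is the convex hull of $v$ independent standard Gaussian vectors, independent of $G$, with $1\le v=o(d)$.

We set $n=\lfloor (d/v)^{1/3}\rfloor$. Then $n\to\infty$ and
$$vn\sim d/n^2\sim (v^2d)^{1/3}=o(d).$$

**Assumption 3.** $q\neq0$ and $Q\preceq 0$ are deterministic, and $\ln(1+d\|Q\|/|q|)=o(n)$.

Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The matrix $A$ is almost surely diagonalizable, and it is stable outside an event of probability $e^{-\Omega(d)}$ (see Subsection 3.2). Discarding unstable samples therefore does not change our results.

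### 1.3 Related works

The stopping ranks of [1] were later extended to more general sequences and systems [2, 3]. These works are deterministic.

For $Q=0$ and $v=1$, deciding $\mathcal F_\infty$ is the Positivity Problem for a simple linear recurrence [11]. Neumann [10] gave a procedure for Positivity that halts on almost every real instance. Our question concerns the probability of a positive answer.

The closest work seems to be that of Dessertaine and Bouchaud [8]. They study the sign persistence of a coordinate of the iterates of a random matrix through the Gaussian process obtained in infinite dimension. For our matrices, that process is white noise. When $Q=0$, this gives the limit $2^{-v(N+1)}$ for fixed $v$ and $N$. Persistence for autoregressive processes with fixed coefficients is studied in [7].

For $N=\infty$, positivity requires a real dominant eigenvalue. Rider and Sinclair [12] proved that the probability of such an eigenvalue tends to zero, and Xu and Zeng [14] obtained deviation estimates for the extremal eigenvalues. This argument only uses the eventual sign of the sequence. We know of no earlier determination of the order of $\ln\mathbb P(\mathcal F_\infty)$, even for $Q=0$ and $v=1$.

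We borrow several tools. The Hessenberg form of a Gaussian matrix is classical, and is applied to Krylov methods in [6]. The series (1) follows Friedrichs' method of similar operators, applied to the shift in [9]. Lemma 4 is a form of Botev's minimax tilting bound [5]. That paper also uses products of truncated normal laws for lower bounds.

### 1.4 Contributions and Outline of the paper

The main contribution is Theorem 1: if $N/n\to\tau\in(0,\infty]$, then
$$\mathbb P(\mathcal F_N)=\exp\left(-(c(\tau)+o(1))\,(v^2d)^{1/3}\right).$$
The function $c$ does not depend on $r$, $v$, $q$ or $Q$, and $\kappa=c(\infty)$ is positive and finite. The case $N=\infty$ is included.

The scale comes from two competing costs. Imposing $n$ signs at each vertex has logarithmic cost of order $vn$. A perturbation of $G$ of Frobenius norm of order $1/n$ has cost of order $d/n^2$, and can create a positive feedback that maintains the signs forever. The two costs balance when $n^3=d/v$.

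Section 2 defines and studies $c$. Section 3 proves matching upper and lower bounds. Section 4 gives consequences and an example, and Section 5 concludes.

## 2 On a variational problem

Indices start at $0$. We write $S$ for the shift matrix $Se_j=e_{j+1}$, truncated to the dimension in use. We denote by $\gamma$ the standard Gaussian law, by $\Phi$ its distribution function, and by $H$ the relative entropy.

### 2.1 The cost of one sign

For $m\in\mathbb R$, define
$$J(m)=\sup_{\theta\in\mathbb R}\left\{-\ln\Phi(\theta)-\tfrac12(m-\theta)^2\right\}.$$

**Lemma 1.** *The following assertions hold.*

1. *$J$ is convex and lower semicontinuous. It is infinite on $(-\infty,0]$, and finite, positive and decreasing on $(0,\infty)$.*
2. *$J(m)\le-\ln\Phi(m-1)$ for $m\ge1$, and $\min_m\{m^2/2+J(m)\}=\ln2$.*
3. *A law $\pi$ with mean $\alpha$ and support in $[\alpha-m,\infty)$ satisfies $H(\pi|\gamma)\ge\alpha^2/2+J(m)$. For $m>0$, some such law $\pi_{\alpha,m}$ attains equality. Its centered fourth moment is bounded when $m$ is bounded away from $0$.*

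*Proof.* Let $\Lambda(\theta)=\theta^2/2+\ln\Phi(\theta)$. The law $\mathcal N(\theta,1)$ conditioned to be positive has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. Since $\ln\Phi$ is concave, $0<\Lambda''\le1$. The map $\Lambda'$ is a bijection onto $(0,\infty)$, and its inverse $\theta(m)$ attains the supremum defining $J(m)$. Thus, for $m>0$,
$$J'(m)=\theta(m)-m=-(\Phi'/\Phi)(\theta(m))<0,\qquad J''(m)=1/\Lambda''(\theta(m))-1\ge0.$$
The choice $\theta=m$ gives $J>0$. Letting $\theta\to-\infty$ gives $J(m)=\infty$ for $m\le0$. A supremum of continuous functions is lower semicontinuous. This proves 1.

If $m\ge1>\Lambda'(0)=\sqrt{2/\pi}$, then $\theta(m)>0$, so $m-\theta(m)\le\sqrt{2/\pi}$. Also, $m^2/2+J(m)$ is the Legendre transform of $\Lambda$, and its minimum is $-\Lambda(0)$. This proves 2.

Let $\pi'$ be the translate of $\pi$ with mean $m$. It is supported in $[0,\infty)$, so for every $\theta$,
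$$H(\pi|\gamma)-\tfrac12\alpha^2=H(\pi'|\mathcal N(\theta,1))-\tfrac12(m-\theta)^2\ge-\ln\Phi(\theta)-\tfrac12(m-\theta)^2.$$
Equality holds at $\theta(m)$ when $\pi'$ is $\mathcal N(\theta(m),1)$ conditioned to be positive. The fourth moment of that law about $\theta(m)$ is at most $3/\Phi(\theta(m))$. ∎

### 2.2 Krylov matrices and their limits

For $\tau<\infty$, let $\mathcal H_\tau=L^2(0,\tau)$, and let $S_t$ be the right shift by $t$, truncated at $\tau$. For a bounded operator $B$ on $\mathcal H_\tau$, define
$$K_B=\sum_{p\ge0}K^{(p)},\qquad K^{(0)}=\mathrm{Id},\qquad K^{(p+1)}f=\int_0^\tau S_tBK^{(p)}S_t^*f\,dt.\tag{1}$$
Since $S^*_{t_1+\dots+t_p}=0$ when $t_1+\dots+t_p\ge\tau$, we have $\|K^{(p)}\|\le(\tau\|B\|)^p/p!$. In particular $\|K_B\|\le e^{\tau\|B\|}$, and $B\mapsto K_B$ is norm continuous.

For an upper Hessenberg matrix $W$, let $\mathcal K_\ell(W)$ be the upper triangular $\ell\times\ell$ matrix with columns $W^ke_0$, $k<\ell$. If $E$ is upper triangular, expanding $(S+E)^k$ gives
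$$\mathcal K_\ell(S+E)=\sum_{p\ge0}\mathcal K^{(p)},\qquad \mathcal K^{(0)}=\mathrm{Id},\qquad\mathcal K^{(p+1)}=\sum_{i<\ell}S^iE\,\mathcal K^{(p)}(S^\top)^{i+1}.\tag{2}$$
Here $\|\mathcal K^{(p)}\|\le(\ell\|E\|)^p/p!$.

For $\ell=\lfloor\tau n\rfloor$, we embed $\mathbb R^\ell$ isometrically in $\mathcal H_\tau$ by $e_j\mapsto\sqrt n\,\mathbf 1_{U_j}$, where $U_j=[j/n,(j+1)/n)$. Matrices are extended by zero on the orthogonal complement. Weak and strong convergence of operators refer to the usual operator topologies.

**Lemma 2.** *Let $E_n$ be upper triangular $\ell\times\ell$ matrices, with $n\to\infty$.*

1. *If $B_j\to B$ weakly, then $K_{B_j}\to K_B$ strongly.*
2. *If $nE_n\to B$ weakly, then $\mathcal K_\ell(S+E_n)\to K_B$ strongly.*
3. *If $nE_n\to B$ in norm, then also $\mathcal K_\ell(S+E_n)^\top\to K_B^*$ strongly.*

*Proof.* Weakly convergent sequences of operators are bounded. It therefore suffices to treat each term of the series, by induction on $p$. The case $p=0$ is clear. For 2, write
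$$\mathcal K^{(p+1)}f=\int_0^\tau S^{\lfloor tn\rfloor}g_n(t)\,dt,\qquad g_n(t)=nE_n\mathcal K^{(p)}(S^\top)^{\lfloor tn\rfloor+1}f.$$
The vectors $(S^\top)^{\lfloor tn\rfloor+1}f$ converge to $S_t^*f$ uniformly in $t$. Hence $g_n(t)$ converges weakly to $BK^{(p)}S_t^*f$. Moreover, for large $n$, the oscillation in norm of $g_n$ is uniformly small on the intervals of a sufficiently fine fixed partition. Up to an arbitrarily small error, we may thus freeze $g_n$ on each such interval $U$.

The operators $\int_US^{\lfloor tn\rfloor}dt$ have kernels bounded by $1$ that converge almost everywhere to $\mathbf 1_{s-s'\in U}$. They therefore converge in Hilbert–Schmidt norm to $\int_US_t\,dt$. This operator is compact, so it turns weak convergence into norm convergence. This proves 2.

The same argument with $S_t$ in place of $S^{\lfloor tn\rfloor}$ proves 1. For 3, take adjoints in (2). Every factor then converges strongly, and dominated convergence applies. ∎

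### 2.3 The rate function

Let $\mathbb T=\{(s,t):0\le s\le t\}$ and $\mathbb T_R=\mathbb T\cap[0,R]^2$. A kernel $B\in L^2(\mathbb T)$ acts by $Bf(s)=\int_s^\infty B(s,t)f(t)\,dt$. It preserves every $\mathcal H_t$. By (1), so does $K_B$, and the action of $K_B$ on $\mathcal H_t$ does not depend on $\tau\ge t$.

For $a\in L^2(0,\infty)$, we can thus define a function $m=m[a,B]$ on $(0,\infty)$ by
$$\langle m,f\rangle=\langle a,K_Bf\rangle\qquad(f\in\mathcal H_\tau,\ \tau<\infty).$$
Again by (1), if $|a|\le a'$ and $|B|\le B'$ pointwise, then $|m[a,B]|\le m[a',B']$. For $\tau\in(0,\infty]$, we set
$$\mathcal I_\tau(a,B)=\tfrac12\|a\|_2^2+\tfrac12\|B\|_2^2+\int_0^\tau J(m[a,B](t))\,dt,\qquad c(\tau)=\inf_{a,B}\mathcal I_\tau(a,B),\qquad\kappa=c(\infty).\tag{3}$$

The *discretization* of $(a,B)$ consists of the vector $\mathbf a$, the upper triangular matrix $C$ and the sequence $(m_k)$ given by
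$$\mathbf a_k=n\int_{U_k}a,\qquad C_{ij}=\iint_{U_i\times U_j}B,\qquad m_k=\langle\mathbf a,(S+C)^ke_0\rangle.$$
By Lemma 2.3, the function $t\mapsto m_{\lfloor tn\rfloor}$ converges to $m[a,B]$ in $L^2_{\rm loc}$.

We now show that arbitrarily small pairs produce exponential growth. For an integer $b\ge1$, let
$$a^b=b^{-1}\mathbf 1_{[0,2b]},\qquad B^b=4b^{-2}\mathbf 1_{\mathbb T_{2b}}.$$
Their squared norms are $2/b$ and $32/b^2$. We use the test vector $\varphi$ defined by $\varphi_j=\frac12+\frac j{2bn}$ for $j\le bn$ and $\varphi_j=(2-\frac j{bn})_+$ for $j\ge bn$.

**Lemma 3.** *If $a\ge a^b$ and $B\ge B^b$, then*
$$(\varphi^\top(S+C))_j\ge\varphi_j+\frac1{2bn}\qquad(j<2bn).\tag{4}$$
*Moreover, $m_k\ge\frac1{2b}e^{k/(3bn)}$ for all $k$, and $m(t)\ge\frac1{2b}e^{t/(3b)}$ almost everywhere.*

*Proof.* The left side of (4) is $\varphi_{j+1}+\sum_i\varphi_iC_{ij}$. If $j<bn$, the first term suffices. If $bn\le j<2bn$, then $\varphi_{j+1}-\varphi_j=-1/(bn)$, while $\sum_{i<bn}\varphi_iC_{ij}\ge2/(bn)$. This proves (4).

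It follows that $\varphi^\top(S+C)\ge(1+\frac1{2bn})\varphi^\top$. Since $\mathbf a\ge\varphi/b$ and $\varphi_0=1/2$, we obtain the bound on $m_k$. The bound on $m$ follows as $n\to\infty$. ∎

We call $(a,B)$ *regular* if, for some integers $b\ge1$ and $R\ge2b$:

- $a\ge a^b$ and $B\ge B^b$;
- $a$ and $B$ vanish outside $[0,R]$ and $\mathbb T_R$ respectively, and lie between two positive constants on these sets.

**Proposition 1.** *Let $\tau\in(0,\infty]$.*

1. *The infimum $c(\tau)$ is finite and attained.*
2. *The function $c$ is strictly increasing, and $c(\tau')\to c(\tau)$ as $\tau'\uparrow\tau$.*
3. *The value $c(\tau)$ is also the infimum of $\mathcal I_\tau$ over regular pairs.*
4. *For finite $\tau$, we have $e^{-2\tau\sqrt{2c(\tau)}}\,\tau\ln2\le c(\tau)\le\tau\ln2$. In particular, $c(\tau)\sim\tau\ln2$ as $\tau\to0$, and $\kappa>1/5$.*

*Proof.* 1. Lemmas 1 and 3 give $\mathcal I_\infty(a^1,B^1)<\infty$. If $(a_j,B_j)\to(a,B)$ weakly in $L^2$, Lemma 2.1 shows that $m[a_j,B_j]\to m[a,B]$ weakly on bounded intervals. The functional $\int J(m)$ is convex, and lower semicontinuous by Fatou's lemma, so it is weakly lower semicontinuous. Thus $\mathcal I_\tau=\sup_{\tau'<\tau}\mathcal I_{\tau'}$ is sequentially weakly lower semicontinuous. Its sublevel sets are bounded, so it has a minimizer.

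2. Strict monotonicity follows from 1 and $J>0$. Take minimizers for a sequence $\tau_j\uparrow\tau$, and a weak limit point $(a,B)$ of them. Then $\mathcal I_{\tau'}(a,B)\le\lim_jc(\tau_j)$ for every $\tau'<\tau$. Hence $c(\tau)\le\lim_jc(\tau_j)$.

3. Let $(a,B)$ be a minimizer. Since $J$ is non-increasing, we may take absolute values and assume $a,B\ge0$. For $R\ge2b$, the pair
$$a^b+(\min(a,R)+R^{-1})\mathbf 1_{[0,R]},\qquad B^b+(\min(B,R)+R^{-2})\mathbf 1_{\mathbb T_R}$$
is regular. As $R\to\infty$, it converges in $L^2$ to $(a+a^b,B+B^b)$, so the associated functions $m$ converge in $L^2_{\rm loc}$. Lemmas 1 and 3 give an integrable majorant for $J(m)$. The costs therefore converge to
$$\mathcal I_\tau(a+a^b,B+B^b)\le\tfrac12\|a+a^b\|_2^2+\tfrac12\|B+B^b\|_2^2+\int_0^\tau J(m[a,B]).$$
The right side tends to $c(\tau)$ as $b\to\infty$.

4. For the upper bound, take $B=0$ and $a=\sqrt{2/\pi}\,\mathbf 1_{[0,\tau]}$. A minimizer satisfies $\|B\|\le\sqrt{2c(\tau)}$ and $\|m\|_{\mathcal H_\tau}\le e^{\tau\|B\|}\|a\|_2$. Hence
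$$c(\tau)\ge e^{-2\tau\|B\|}\int_0^\tau\left(\tfrac12m^2+J(m)\right),$$
and Lemma 1.2 gives the lower bound. The choice $\tau=1/(2\sqrt{2\kappa})$ yields $(2\kappa)^{3/2}\ge(\ln2)/e$, so $\kappa>1/5$. ∎

## 3 The probability of failure

We use four known results.

- **(F1) Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability of being at distance more than $t$ from a set of measure at least $1/2$. An $\ell\times\ell$ standard Gaussian matrix has expected norm at most $2\sqrt\ell$.
- **(F2) Bai and Yin [4].** For every fixed $k$, $\mathbb P(\|G^k\|\le k+2)\to1$.
- **(F3) Rider and Sinclair [12, Theorem 1.1].** The spectral radius satisfies $\rho(G)=1+O(\sqrt{(\ln d)/d})$ with probability tending to one.
- **(F4) Tropp [13].** If the $g_i$ are independent standard Gaussians and the $Z_i$ are fixed $M\times M$ matrices, then $\mathbb P(\|\sum g_iZ_i\|\ge t)\le2M\exp(-t^2/(2\sum\|Z_i\|^2))$.

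### 3.1 Reduction to a Hessenberg matrix

There is an orthogonal matrix $O$, depending on $G$ and $q$, such that $Oe_0=q/|q|$ and $W=O^\top G^\top O$ is upper Hessenberg with independent entries. The upper triangular part $E$ of $W$ has $\mathcal N(0,1/d)$ entries. The subdiagonal entry $\beta_j=W_{j,j-1}$ has the law of $\chi_{d-j}/\sqrt d$.

Indeed, send $q/|q|$ to $e_0$ and perform the Householder reduction. Each reflection is independent of the untreated columns and preserves their joint law.

For a vertex $x$, put $\xi=-O^\top x$. The $v$ vectors so obtained are independent standard Gaussians, independent of $W$, and
$$q^\top A^kx=-r^k|q|\,\langle\xi,W^ke_0\rangle.\tag{5}$$

Let $\ell\le\sqrt d$. Denote by $E_\ell$ the leading $\ell\times\ell$ block of $E$, and put $\Sigma_\ell^2=\sum_{1\le j<\ell}(\beta_j-1)^2$. We have $\mathbb E\Sigma_\ell^2\le\sum_j\mathbb E(\beta_j^2-1)^2\le3\ell/d$. By Jensen's inequality and (F1), $\mathbb E\|E_\ell\|\le2\sqrt{\ell/d}$. Hence (F1) gives
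$$\mathbb P\left(\max(\|E_\ell\|,\Sigma_\ell)>2\sqrt{\ell/d}+t\right)\le2e^{-dt^2/2}.\tag{6}$$
Let $D=\operatorname{diag}(1,\beta_1,\beta_1\beta_2,\dots)$ have size $\ell$, and let $\tilde E=D^{-1}E_\ell D$. Then
$$\mathcal K_\ell(W)=D\,\mathcal K_\ell(S+\tilde E),\qquad\|D-\mathrm{Id}\|\le e^{\sqrt\ell\,\Sigma_\ell}-1.\tag{7}$$

### 3.2 Computing an upper bound

**Lemma 4.** *Let $K$ be an upper triangular $\ell\times\ell$ matrix with positive diagonal, and let $\xi$ be standard Gaussian. Let $p$ be the probability that $(K^\top\xi)_k\ge-\varepsilon$ for all $k_0\le k<\ell$, and let $\alpha$ be the mean of $\xi$ given this event. Then*
$$-\ln p\ge\tfrac12|\alpha|^2+\sum_{k_0\le k<\ell}J\left(\frac{(K^\top\alpha)_k+\varepsilon}{K_{kk}}\right).$$

*Proof.* The conditioned law has relative entropy $-\ln p$. Under this law, let $\hat\alpha_k$ be the mean of $\xi_k$ given $\xi_0,\dots,\xi_{k-1}$. For $k\ge k_0$, we have $\xi_k\ge\hat\alpha_k-\hat m_k$, where
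$$\hat m_k=\hat\alpha_k+\Big(\varepsilon+\sum_{j<k}K_{jk}\xi_j\Big)\Big/K_{kk}.$$
The chain rule for entropy and Lemma 1.3 give $-\ln p\ge\frac12\sum_k\mathbb E\hat\alpha_k^2+\sum_{k\ge k_0}\mathbb EJ(\hat m_k)$. We conclude by Jensen's inequality. ∎

**Proposition 2.** *If $0<\tau<\infty$ and $N\ge\tau n$ for large $d$, then*
$$\limsup\frac1{vn}\ln\mathbb P(\mathcal F_N)\le-c(\tau).$$

*Proof.* Put $\ell=\lfloor\tau n\rfloor$.

*Step 1: the quadratic term.* Choose $\lambda>1$ with $r\lambda^2<1$, and an integer $k_1$ with $k_1+3\le\lambda^{k_1}$. By (F2), the set $\{\|G\|\le3,\ \|G^{k_1}\|\le k_1+2\}$ has probability at least $1/2$ for large $d$. On a sufficiently small fixed Frobenius neighborhood of this set, we have $\|G\|\le4$ and $\|G^{k_1}\|\le k_1+3$.

By (F1), outside an event of probability $e^{-\Omega(d)}$, we therefore have $\|G^k\|\le4^{k_1}\lambda^k$ for all $k$, and $|x|^2\le2d$ at all vertices. In particular, $A$ is then stable. By (5), the inequality $\nu_k\le0$ then implies, at every vertex,
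$$\langle\xi,W^ke_0\rangle\ge-2\cdot16^{k_1}(r\lambda^2)^k\,d\|Q\|/|q|.$$
By Assumption 3, the right side is at least $-1/n$ for $k\ge k_0$, with $k_0=o(n)$. Let $p(W)$ be the probability in Lemma 4 for $K=\mathcal K_\ell(W)$ and $\varepsilon=1/n$. The vertices are independent, so
$$\mathbb P(\mathcal F_N)\le\mathbb E[p(W)^v]+e^{-\Omega(d)}.$$

*Step 2: compactness.* Let $\mathcal A=\{\max(\|E_\ell\|,\Sigma_\ell)\le\Theta/n\}$. Since $d\ge vn^3$, inequality (6) gives $\mathbb P(\mathcal A^c)\le2e^{-vn\,c(\tau)}$ for a large enough constant $\Theta$. On $\mathcal A$, the operator $nE_\ell$ lies in the ball of radius $\Theta$ of the operators on $\mathcal H_\tau$. This ball is compact and metrizable in the weak operator topology.

Fix $\eta>0$. By a finite covering, it suffices to find, for each $B$ in the ball, a neighborhood $\mathcal U$ such that for large $d$
$$\mathbb E\left[p(W)^v;\ \mathcal A,\ nE_\ell\in\mathcal U\right]\le e^{-vn(c(\tau)-2\eta)}.\tag{8}$$

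*Step 3: the cost of the matrix.* Let
$$h=\sup_Z\left\{\operatorname{tr}(Z^*B)-\tfrac12\|Z\mathbf 1_{\mathbb T}\|_2^2\right\},$$
where $Z$ ranges over kernels of finite rank on $(0,\tau)^2$. If $h<\infty$, the Riesz representation theorem shows that $B$ has a kernel in $L^2(\mathbb T_\tau)$ and that $h=\frac12\|B\|_2^2$.

The variable $\operatorname{tr}(Z^*nE_\ell)$ is a centered Gaussian of variance at most $(\|Z\mathbf 1_{\mathbb T}\|_2^2+o(1))/(vn)$, and $\operatorname{tr}(Z^*\,\cdot)$ is weakly continuous. For every $h'<h$, the exponential Markov inequality thus gives a neighborhood $\mathcal U$ with $\mathbb P(nE_\ell\in\mathcal U)\le e^{-vnh'}$ for large $d$. This proves (8) if $h=\infty$. Otherwise, take $h'=h-\eta$.

*Step 4: the cost of a vertex.* We claim that, after shrinking $\mathcal U$, we have $p(W)\le e^{-n(c(\tau)-h-\eta)}$ on $\mathcal A\cap\{nE_\ell\in\mathcal U\}$ for large $d$. Together with Step 3, this gives (8).

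Suppose not. Then there is a sequence of matrices in $\mathcal A$ violating the bound, with $d\to\infty$ and $nE_\ell\to B$ weakly. By (7), $\|D-\mathrm{Id}\|\to0$, so $n\tilde E\to B$ weakly. By Lemma 2.2, $K=\mathcal K_\ell(W)\to K_B$ strongly. Also $K_{kk}=D_{kk}\to1$ uniformly in $k$.

The vectors $\alpha/\sqrt n$ of Lemma 4 are bounded, so a subsequence converges weakly to some $a\in\mathcal H_\tau$. The step functions with values $((K^\top\alpha)_k+1/n)/K_{kk}$ then converge weakly to $m[a,B]$. Lemma 4 and lower semicontinuity on compact subintervals of $(0,\tau)$ give
$$\tfrac12\|a\|_2^2+\int_0^\tau J(m[a,B])\le c(\tau)-h-\eta.$$
Thus $\mathcal I_\tau(a,B)\le c(\tau)-\eta$, a contradiction. ∎

### 3.3 About typical matrices and their perturbations

The lower bound must control infinitely many ranks. We will perturb a typical matrix in its own Krylov basis, where it acts exactly as the shift for a long time.

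Put $M=\lceil n\ln^2d\rceil$ and $\omega=d^{-1/7}$. Let $\mathcal G$ be the set of upper Hessenberg matrices with positive subdiagonal such that
$$\|W^k\|\le d^7\exp(kd^{-2/5})\ \text{ for all }k,\qquad\|\mathcal K_M(W)-\mathrm{Id}\|\le\omega.$$

**Lemma 5.** $\mathbb P(W\in\mathcal G)\to1$.

*Proof. The powers.* Fix $z\in\mathbb C$. Row $j$ of $(z-G)^{-1}$ has norm $1/\delta_j$, where $\delta_j$ is the distance from column $j$ of $z-G$ to the span of the other columns. Given those columns, $\delta_j$ is the modulus of a variable whose real or imaginary part is Gaussian with variance at least $1/(2d)$. Therefore
$$\mathbb E\|(z-G)^{-1}\|^{1/2}\le\sum_j\mathbb E\,\delta_j^{-1/2}=O(d^{5/4}),$$
uniformly in $z$.

Let $u=d^{-2/5}$. With probability tending to one, the area integral of $\|(z-G)^{-1}\|^{1/2}$ over $|z|\le3$ is at most $d^2$, and $\rho(G)<1+u/2$ by (F3). The integrand is subharmonic off the spectrum. Averaging over discs of radius $u/2$ gives $\|(z-G)^{-1}\|\le d^6$ on $|z|=1+u$. Cauchy's formula then gives $\|W^k\|=\|G^k\|\le d^6(1+u)^{k+1}$ for all $k$.

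*The Krylov matrix.* Apply (6) and (7) with $\ell=M$. With probability tending to one, $\|D-\mathrm{Id}\|=O(M/\sqrt d)$ and $\|\tilde E\|=O(\sqrt{M/d})$. Write $\mathcal K=\mathcal K_M(S+\tilde E)$ and $X_i=\sum_{j<i}S^j\tilde ES^{i-1-j}$. Expanding $(S+\tilde E)^k$ up to the second occurrence of $\tilde E$ gives
$$\mathcal K=\mathrm{Id}+\mathcal K^{(1)}+\sum_{i<M}X_i\tilde E\,\mathcal K\,(S^\top)^{i+1}.$$
Condition on $\beta$, with $D$ as above. Each of $\mathcal K^{(1)}$ and the $X_i$ is linear in at most $M^2$ independent Gaussian entries of $\tilde E$, of variance at most $2/d$. The coefficient of each entry is a 0–1 matrix with at most one $1$ in each row and column, so it has norm at most $1$.

By (F4) and a union bound, $\mathcal K^{(1)}$ and all the $X_i$ have norm at most $M(\ln d)/\sqrt d$, with probability tending to one. Consequently,
$$\|\mathcal K-\mathrm{Id}\|\le O(d^{-1/6}\ln^3d)+O(d^{-1/6}\ln^6d)\,\|\mathcal K\|.$$
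Hence $\|\mathcal K-\mathrm{Id}\|=o(\omega)$, and (7) completes the proof. ∎

For the next three lemmas, we fix a regular pair $(a,B)$ with parameters $b,R$ and discretization $(\mathbf a,C,m_k)$. We set $\ell=Rn$, so that $\mathbf a$ and $C$ are supported on the first $\ell$ coordinates. Constants may depend on the pair. The infima $\inf a$ and $\inf B$ are taken over the supports. Define
$$\hat K=\mathcal K_M(W)\oplus\mathrm{Id}_{d-M},\qquad\Psi(W)=W+\hat KC\hat K^{-1}.$$

**Lemma 6.** $\mathbb P(W\in\Psi(\mathcal G))\ge\exp\left(-vn\left(\tfrac12\|B\|_2^2+o(1)\right)\right)$.

*Proof.* This is a discrete Girsanov argument. The three factors of $\Delta=\hat KC\hat K^{-1}$ are upper triangular. Thus column $j$ of $\Delta$ depends only on columns $0,\dots,j$ of $\hat K$. These depend only on $\beta$ and on columns $0,\dots,j-1$ of $E$.

For fixed $\beta$, the map $E\mapsto E+\Delta$ is therefore a volume-preserving bijection of the upper triangular matrices. With the Frobenius inner product,
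$$\mathbb P(W\in\Psi(\mathcal G))=\mathbb E\left[\mathbf 1_{\mathcal G}\exp\left(-d\langle E,\Delta\rangle-\tfrac d2\|\Delta\|_F^2\right)\right].$$
Since $\|C\|_F\le\|B\|_2/n$, we have $d\|\Delta\|_F^2\le(1+o(1))\,vn\|B\|_2^2$ on $\mathcal G$.

Integrating column by column gives $\mathbb E\exp(sd\langle E,\Delta\rangle-s^2d\|\Delta\|_F^2/2)=1$ for every $s$. Take $s=(vn)^{-1/2}$. Markov's inequality shows that $\mathcal G\cap\{d\langle E,\Delta\rangle>(vn)^{2/3}\}$ has probability $o(1)$. We conclude with Lemma 5. ∎

Let $W\in\mathcal G$, and put $V=\hat K^{-1}W\hat K$ and $y_k=(V+C)^ke_0$. Then
$$\Psi(W)^ke_0=\hat Ky_k,\qquad Ve_j=e_{j+1}\ \ (j<M-1),\qquad\|V^k\|\le2d^7\exp(kd^{-2/5}).$$
Let $\Pi$ be the projection on the first $\ell$ coordinates. Put $z_k=\Pi y_k$, let $\sigma_k=|z_k|_1$ be its $\ell^1$ norm, and let $L=M-\ell$. Variation of constants gives
$$y_k=\mathbf 1_{k<L}\,e_k+\sum_{j<\min(k,L)}S^jCz_{k-1-j}+w_k,\tag{9}$$
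where
$$w_k=\mathbf 1_{k\ge L}V^ke_0+\sum_{L\le j<k}V^jCz_{k-1-j}.$$

**Lemma 7.** *There are constants $\delta,\Gamma>0$ such that, for large $d$, all $W\in\mathcal G$ and all $0\le j\le k$,*
$$z_k\ge0,\qquad\sigma_{k-j}\le\Gamma e^{-\delta j/n}\sigma_k,\qquad|w_k|\le d^{-20}\sigma_k.$$

*Proof.* The vector $y_k-w_k$ is supported on indices smaller than $M-1$, where $V$ acts as $S$. Since $\Pi S=\Pi S\Pi$, we obtain
$$z_{k+1}=(\Pi S+C)z_k+f_k,\qquad f_k=\Pi(V-S)w_k,\qquad|f_k|_1\le d^8|w_k|.\tag{10}$$
There are constants $\delta,\mu>0$ such that every vector $z=\Pi z\ge0$ satisfies
$$\varphi^\top(\Pi S+C)z\ge\varphi^\top z+\frac{3\delta}n|z|_1,\qquad|Cz|_1\le\frac\mu n|z|_1,\qquad(Cz)_0\ge\frac{\inf B}{2n^2}|z|_1.\tag{11}$$
For the first inequality, use (4) on the columns $j<2bn$. On the columns $2bn\le j<\ell$, use $\varphi_j=0$ and $\sum_{i<bn}\varphi_iC_{ij}\ge b\inf B/(2n)$. The other two inequalities follow from the bounds on $B$.

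We prove by induction on $k$ that $z_j\ge0$ for $j\le k$ and $|f_j|_1\le d^{-12}\sigma_j$ for $j<k$. This holds for $k=0$. Assume it for $k$, and put $F_j=\varphi^\top z_j\le\sigma_j$. By (10) and (11), for $j<k$,
$$F_{j+1}\ge F_j+\frac{2\delta}n\sigma_j,\qquad\sigma_{j+1}\le\sigma_j+\frac{2\mu}n\sigma_j.\tag{12}$$
We have $\sigma_0=1$ and $F_0=1/2$. Summing (12) gives $\sigma_j\le\Gamma F_j$ for $j\le k$, with $\Gamma=2+\mu/\delta$. Moreover, (12) gives $F_{j+1}\ge e^{\delta/n}F_j$. Hence $\sigma_{k-j}\le\Gamma e^{-\delta j/n}\sigma_k$.

Since $d^{-2/5}=o(1/n)$ and $L/n\sim\ln^2d$, it follows that
$$|w_k|\le O(d^7)\,\sigma_k\sum_{j\ge L}e^{-\delta j/(2n)}\le d^{-20}\sigma_k.$$
Thus $|f_k|_1\le d^{-12}\sigma_k$.

It remains to prove that $z_{k+1}\ge0$. If $k<L$, this follows from $f_k=0$. If $k\ge L$ and $i<\ell$, follow coordinate $i$ backwards in (10) until it reaches coordinate $0$. By (11) and (12),
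$$(z_{k+1})_i\ge(Cz_{k-i})_0-\sum_{j=k-i}^k|f_j|_1\ge\left(\frac{\inf B}{2n^2}-\ell\,d^{-12}e^{2\mu R}\right)\sigma_{k-i}\ge0.$$
None of the conditions imposed on $d$ depends on $k$ or $W$. This closes the induction, and all three assertions were established along the way. ∎

### 3.4 Computing a lower bound

**Lemma 8.** *Let $N/n\to\tau\in(0,\infty]$ and $\varepsilon\in(0,1)$. Uniformly in $W\in\mathcal G$, a standard Gaussian vector $\xi$ satisfies $\langle\xi,\Psi(W)^ke_0\rangle\ge0$ for all $k\le N$ with probability at least*
$$\exp\left(-n\left[\tfrac12\|a\|_2^2+\int_0^\tau J\big((1-\varepsilon)m[a,B]\big)+o(1)\right]\right).$$

*Proof.* Put $\zeta=\hat K^\top\xi/(1-\omega)$ and $\bar\zeta=\zeta-\mathbf a$. We want $\langle\zeta,y_k\rangle\ge0$ for all $k\le N$. For $j<L$, let $Y_j=\max_{i<\ell}|\langle\bar\zeta,S^jCe_i\rangle|$. Let $\mathcal E\subset\mathbb R^M$ be defined by three conditions on the first $M$ coordinates of $\zeta$:

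- (a) $\bar\zeta_k\ge-(1-\varepsilon)m_k$ for all $k\le\min(N,L-1)$;
- (b) $\sum_{j<L}e^{-\delta j/n}Y_j\le n^{-1/5}$;
- (c) $\sum_{k<M}\bar\zeta_k^2\le d^2$.

The remaining coordinates are independent of the first $M$. With probability tending to one, their Euclidean norm is at most $d$.

*These conditions suffice.* For $k<L$, we have $\langle\mathbf a,z_k\rangle=m_k$. By (9) and Lemma 7, for every $k\le N$,
$$\langle\zeta,y_k\rangle=\langle\mathbf a,z_k\rangle+\langle\bar\zeta,y_k\rangle\ge\varepsilon\langle\mathbf a,z_k\rangle-\Gamma n^{-1/5}\sigma_k-2d^{-19}\sigma_k.$$
Since $\langle\mathbf a,z_k\rangle\ge\sigma_k\inf a$, this is non-negative for large $d$.

*The probability of $\mathcal E$.* The singular values of $\mathcal K_M(W)$ lie in $[1-\omega,1+\omega]$. Hence the law of the first $M$ coordinates of $\zeta$ is at least $\left(\frac{1-\omega}{1+\omega}\right)^M\gamma^{\otimes M}$. Since $\omega M=o(n)$, it suffices to bound $\gamma^{\otimes M}(\mathcal E)$ from below.

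Let $\pi$ be the product law whose $k$-th factor is $\pi_{\mathbf a_k,(1-\varepsilon)m_k}$ for $k\le\min(N,L-1)$, and $\mathcal N(\mathbf a_k,1)$ for the other $k<M$. Under $\pi$, condition (a) holds almost surely. The variables $\bar\zeta_k$ are independent and centered, and their fourth moments are uniformly bounded by Lemmas 1 and 3.

Since $|Ce_i|=O(n^{-3/2})$, we get $\mathbb E_\pi Y_j^4=O(\ell n^{-6})$, so $\mathbb E_\pi Y_j=O(n^{-5/4})$. The sum in (b) therefore has mean $O(n^{-1/4})$. The sum in (c) has mean $O(M)$. Markov's inequality gives $\pi(\mathcal E)\to1$.

By Lemma 1.3,
$$H(\pi|\gamma^{\otimes M})=\tfrac12|\mathbf a|^2+\sum_{k\le\min(N,L-1)}J((1-\varepsilon)m_k)\le n\left[\tfrac12\|a\|_2^2+\int_0^\tau J((1-\varepsilon)m)+o(1)\right].$$
The last step uses the convergence of $m_{\lfloor tn\rfloor}$ to $m$ in $L^2_{\rm loc}$, and the integrable majorant given by Lemmas 1.2 and 3. We conclude with the standard entropy inequality
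$$\ln\gamma^{\otimes M}(\mathcal E)\ge-\frac{H(\pi|\gamma^{\otimes M})+\ln2}{\pi(\mathcal E)}.\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $N=N(d)\in\mathbb N\cup\{\infty\}$ satisfy $N/(d/v)^{1/3}\to\tau\in(0,\infty]$. Then*
$$\lim_{d\to\infty}\frac{\ln\mathbb P(\mathcal F_N)}{(v^2d)^{1/3}}=-c(\tau),$$
*where $c$ is defined by (3). In particular, the sequence $\nu$ has no positive term with probability*
$$\exp\left(-(\kappa+o(1))(v^2d)^{1/3}\right),\qquad 1/5<\kappa<\infty.$$

*Proof.* For the upper bound, apply Proposition 2 with every $\tau'<\tau$, and use Proposition 1.2.

For the lower bound, suppose that $\langle\xi,W^ke_0\rangle\ge0$ at every vertex. By (5), $q^\top A^kx\le0$ on the whole polytope. Since $Q\preceq0$, we get $\nu_k\le0$. The vertices are independent given $W$. For every regular pair and every $\varepsilon\in(0,1)$, Lemmas 6 and 8 therefore give
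$$\liminf\frac{\ln\mathbb P(\mathcal F_N)}{vn}\ge-\tfrac12\|B\|_2^2-\tfrac12\|a\|_2^2-\int_0^\tau J((1-\varepsilon)m[a,B]).$$
As $\varepsilon\to0$, the right side tends to $-\mathcal I_\tau(a,B)$ by dominated convergence. Proposition 1.3 completes the proof. ∎

## 4 Consequences and Example

### 4.1 About the choice of $N$

By Theorem 1, every cut-off $N\gg(d/v)^{1/3}$ achieves the same exponential rate as an unlimited search. On the critical scale itself, almost every failure is premature.

**Corollary 1.** *Under Assumptions 1–3, suppose that $N/n\to\tau\in(0,\infty)$. Then, for every $\eta>0$,*
$$\mathbb P\left(k^>_\nu\le(1+\eta)N\ \middle|\ \mathcal F_N\right)\to1.$$

*Proof.* The complementary conditional probability is $\exp(-vn[c((1+\eta)\tau)-c(\tau)+o(1)])$, and $c$ is strictly increasing. ∎

**Example.** Take $Q=-\mathrm{Id}$ and $|q|=1$. With a single initial point, the critical number of steps is $d^{1/3}$, and $\mathbb P(\mathcal F_\infty)=\exp(-(\kappa+o(1))d^{1/3})$. With $\lfloor\sqrt d\rfloor$ vertices, these become $d^{1/6}$ and $\exp(-(\kappa+o(1))d^{2/3})$.

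### 4.2 About positivity and convex objective functions

**Corollary 2.** *Let $q\ne0$ be deterministic, and let $x$ be a standard Gaussian vector independent of $G$. Then*
$$\mathbb P\left(q^\top G^kx\ge0\text{ for all }k\in\mathbb N\right)=\exp\left(-(\kappa+o(1))d^{1/3}\right).$$

*Proof.* Apply Theorem 1 with $v=1$, $Q=0$ and the vector $-q$. ∎

**Corollary 3.** *Let $A$ satisfy Assumption 1, and let $q$ be an independent standard Gaussian vector. Suppose that $N/d^{1/3}\to\tau\in(0,\infty]$. Then, uniformly over all deterministic polytopes $X^{\rm in}\ne\{0\}$ and all $Q\succeq0$,*
$$\mathbb P(\mathcal F_N)\le\exp\left(-(c(\tau)+o(1))d^{1/3}\right).$$
*The rate is attained by a singleton and $Q=0$.*

*Proof.* Choose a non-zero $x\in X^{\rm in}$. Then $\nu_k\ge x^\top(A^\top)^kq$, with equality for a singleton and $Q=0$. Apply Theorem 1 to $A^\top$, with $v=1$, a zero quadratic part, and the roles of $x$ and $q$ exchanged. By rotation invariance and homogeneity, the resulting probability does not depend on $x$. ∎

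## 5 Conclusion And Future Works

We have determined the logarithmic asymptotics of the probability that no reachable value of a Gaussian linear system beats the equilibrium. The result covers polytopes with up to $o(d)$ vertices. It describes the transition from the coin-tossing rate to a finite limiting rate, which occurs after about $(d/v)^{1/3}$ steps.

We have no closed form for $\kappa$, and solving (3) numerically is a natural next step. Our model is asymptotic and is not claimed to reproduce the percentages observed in [1], where the sampling laws are not specified and the concave tests use boxes. The sharp rates for boxes, for affine systems with a random offset, and for non-Gaussian matrices remain to be found.
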